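# How Much of the Population Must Be Seen? Sampling Thresholds for Smooth Functional Lifted Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional lifted Bayesian networks (FLBN) let the probability of a fact depend on relative frequencies in the domain. One motivation for them is that a model of a large population can be fitted on a random subpopulation. We determine how large that subpopulation has to be. Consider two single-sorted FLBN on the same dependency graph, whose aggregation functions are twice continuously differentiable and avoid the values 0 and 1. All relations are observed on $m$ of the $n$ individuals of one random structure. If the relations are at most binary, there are exactly five possibilities for the sample size needed to tell the networks apart with vanishing error: any size tending to infinity, a threshold at $n^{1/2}$, a threshold at $n^{2/3}$, all but $o(n)$ individuals, or no size at all. All five occur within one logistic regression model. Without a bound on the arity, every rational exponent strictly between 0 and 1 is the threshold exponent of a logistic model. We also construct a logistic model of arity seven whose weight can be estimated consistently from the whole population, although a sample that omits a single individual carries asymptotically no information about it.

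## 1. Introduction

An epidemiologist might make two claims about a population. The first is that two people are in contact with probability one half. The second is that contact becomes less likely as the proportion of infected people rises. A moderately large random sample settles the first claim. The second concerns a quantity that every individual helps to determine, and it is much less clear how many of them can be left unexamined.

Weitkämper (2024) introduced functional lifted Bayesian networks to express dependencies of the second kind. He studied their limits on growing domains and proposed to learn their parameters by fitting the limit, a quantifier-free network, to random subpopulations. He noted that the limit may leave some parameters undetermined, and that the same difficulty arises when learning from a single complete structure.

We ask how far the sampling approach can be pushed when the sample grows with the population and any estimator may be used. For smooth networks on unary relations, it turns out that sampling loses no ability to distinguish models. With binary relations, there are parameters that the complete structure determines and that small samples do not.

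### 1.1 Sampling Thresholds

Call an FLBN *smooth* if its aggregation functions are $C^2$ with values in $(0,1)$. This covers logistic and probit regression on relative frequencies. We work with one sort and with fully observed samples, and prove three results.

* **Five regimes for binary signatures (Theorem 1).** Any two smooth FLBN of arity at most two on a common dependency graph fall into one of the five regimes listed in the abstract. The graph may have any height, and the formulas may be arbitrary first-order formulas. The classification fails for $C^1$ functions and it fails in arity three.
* **All rational exponents (Theorem 2).** For every rational $\alpha\in(0,1)$ there is a logistic model, of arity depending on $\alpha$, whose weight can be learned from $m\gg n^\alpha$ individuals and is invisible to $m\ll n^\alpha$ individuals.
* **One missing individual (Theorem 3).** There is a logistic model of arity seven whose weight can be learned from all $n$ individuals and is invisible to $n-1$ of them.

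The lower bounds are information-theoretic and hold even if the learner knows $n$.

### 1.2 Related Work

Shalizi and Rinaldo (2013) and Jaeger and Schulte (2018) connected learning from induced substructures with projectivity. The latter ask how an estimate from a substructure relates to the estimate from the whole structure, and give positive results for certain projective models. Kuželka et al. (2018) study the estimation of relational marginals from samples. Weitkämper (2021, 2024) carried the sampling approach over to models that are only asymptotically projective.

Convergence and concentration results for related formalisms are due to Koponen (2020), Koponen and Weitkämper (2023, 2024), Adam-Day et al. (2025) and Benedikt and Zhukovskii (2026). These concern fixed queries. Koponen and Weitkämper (2024) and Koponen (2025) also compare formalisms through their distributions on the entire domain. We know of no earlier thresholds for lifted Bayesian networks in the range between a fixed tuple and the entire domain.

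Several of our tools are adapted from probability theory. Lemma 2 is a version of Hoeffding's (1948) projection of U-statistics. Lemma 4 uses an influence matrix, in the manner of Kontorovich and Ramanan (2008). The idea in Lemma 6 of sharpening an entropy bound by feeding it back through a concentration inequality comes from Lacker's (2023) work on propagation of chaos. Our test at $n^{2/3}$ is a relative of the signed triangle test for geometric graphs (Bubeck et al., 2016; Liu and Rácz, 2023).

## 2. Functional Lifted Bayesian Networks and Random Samples

**Notation.** Signatures are finite, relational and single-sorted, with symbols of positive arity. The domain is $[n]=\{1,\dots,n\}$. The proportion of tuples $\bar y$ satisfying $\chi(\bar a,\bar y)$ is written $\|\chi(\bar a,\bar y)\|_{\bar y}$. Atoms are identified with their truth values in $\{0,1\}$. Formulas may use equality, although none of our examples do. The constants $c,C>0$ may depend on the networks and may change from line to line.

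**Definition 1** (Weitkämper, 2024). An *FLBN* $\mathfrak G$ consists of a directed acyclic graph (DAG) on the signature and, for each symbol $R$, first-order formulas $\chi_{R,1}(\bar x,\bar y),\dots,\chi_{R,k}(\bar x,\bar y)$ in the parents of $R$ and a continuous function $f_R:[0,1]^k\to[0,1]$. Relations on $[n]$ are drawn in a topological order. Given the earlier relations, the atoms $R(\bar a)$ are independent, with probabilities
$$f_R\big(\|\chi_{R,1}(\bar a,\bar y)\|_{\bar y},\dots,\|\chi_{R,k}(\bar a,\bar y)\|_{\bar y}\big).$$

We call $\mathfrak G$ *logistic* if every $f_R$ is the sigmoid of an affine function. Logistic networks are smooth. Let $\mathbb P_{\mathfrak G,n}$ be the law of the random structure, and let $\mathbb P^m_{\mathfrak G,n}$ be the law of its substructure on $[m]$. By symmetry, the latter is also the law of a uniformly random sample of $m$ individuals.

**Definition 2.** A sample size $m=m(n)\le n$ *separates* $\mathfrak G$ and $\mathfrak G'$ if the total variation distance $\mathrm{TV}(\mathbb P^m_{\mathfrak G,n},\mathbb P^m_{\mathfrak G',n})$ tends to 1. The pair has *threshold* $n^\alpha$ if $m$ separates it whenever $m/n^\alpha\to\infty$ and fails to separate it whenever $m/n^\alpha\to0$.

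Separation means that some test identifies the correct network with error probability tending to 0. If two distinct parameter values of a model are not separated, the parameter has no consistent estimator.

Write $D$ for relative entropy. We use the following standard facts (see Tsybakov, 2009, and Boucheron et al., 2013, for the inequalities).

**Fact 1.**

(a) If $P$ and $P'$ draw the same binary variables in the same order, with conditional probabilities $p_i,p_i'\in[\varepsilon,1-\varepsilon]$, then $D(P\|P')\le C_\varepsilon\sum_i\mathbb E_P(p_i-p_i')^2$.

(b) $\mathrm{TV}\le\sqrt{D/2}$ and $\mathrm{TV}\le1-\frac12e^{-D}$.

(c) $\mathbb E_PF\le D(P\|P')+\log\mathbb E_{P'}e^F$. In particular, if $D(P_n\|P_n')=O(1)$, then events of vanishing $P_n'$-probability have vanishing $P_n$-probability.

(d) If a statistic in $\mathbb R^k$ converges in distribution to mutually singular limits under $P_n$ and $P_n'$, then $\mathrm{TV}(P_n,P_n')\to1$.

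**Fact 2** (Fagin, 1976; Kolaitis and Vardi, 1992). Every first-order formula is equivalent, modulo finitely many extension axioms, to a quantifier-free formula with equality. An extension axiom states that every tuple of distinct elements of a given length has a further element related to it in a prescribed way.

## 3. Sampling Thresholds for Binary Signatures

**Theorem 1.** *Let $\mathfrak G$ and $\mathfrak G'$ be smooth FLBN on the same DAG, over a signature of arity at most two. Then exactly one of the following holds.*

1. *A sample size $m$ separates them if and only if $m\to\infty$.*
2. *They have threshold $n^{1/2}$.*
3. *They have threshold $n^{2/3}$.*
4. *A sample size $m$ separates them if and only if $m/n\to1$.*
5. *No sample size separates them.*

*Each case occurs for logistic networks.*

The proof reduces a network to three objects: its limit, its response to fluctuations in the composition of the population, and its interactions along triples of individuals. Comparing these objects decides which case holds.

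### 3.1 A Normal Form

List the symbols $R_1,\dots,R_L$ in a topological order. Let $\mathcal F_\ell$ be the information in the first $\ell$ relations. Let $\Delta_\ell(\bar a)$ be the complete atomic diagram of $\bar a$ in these relations and equality. An *$\ell$-function* is a real function of $\Delta_\ell(\bar a)$ that does not depend on $n$.

The symbol $\mathrm{Av}_{\bar y}$ denotes the average over tuples of distinct elements that avoid the other arguments. We write $X=O_2(r_n)$ if the $L^2$-norm of $X$ is $O(r_n)$, and $X=O_*(r_n)$ if this holds in every $L^p$ with $p<\infty$. All estimates are uniform in the tuples concerned.

A law is *layered* if the $R_\ell$-atoms are independent given $\mathcal F_{\ell-1}$, with probabilities $p_\ell(\bar a)$ bounded away from 0 and 1 uniformly in $n$. Under a layered law, each extension axiom fails with probability $O(e^{-cn})$. To see this, generate the atoms by comparing their probabilities with independent uniform variables. An element witnesses a given extension of a given tuple whenever the relevant variables are close enough to 0 or 1, and these events are independent for different elements. A union bound over tuples gives the claim. By Fact 2, we may therefore take all formulas to be quantifier-free in the moment estimates below.

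A *table* $q$ consists of $(\ell-1)$-functions $q_\ell(\bar a)$ with values in $(0,1)$. It defines a layered law $\mathbb Q$ with $p_\ell=q_\ell$. In the ground network of $\mathbb Q$, the atoms inside any set of elements are closed under parents. Conditioning on them thus only fixes their values, and the other atoms are still drawn from the table.

A layered law *follows $q$ up to $\ell$* if $p_j(\bar a)=q_j(\bar a)+O_*(n^{-1/2})$ for all $j\le\ell$. The first lemma and its corollary hold in every arity.

**Lemma 1.** *If a layered law follows $q$ up to $\ell$, then every $\ell$-function $\varphi$ satisfies*
$$\mathrm{Av}_{\bar y}\,\varphi(\bar a,\bar y)=\mathbb E_{\mathbb Q}[\varphi\mid\Delta_\ell(\bar a)]+O_*(n^{-1/2}).$$

*Proof.* By averaging one variable at a time, it suffices to treat a single $y$. We use induction on $\ell$, the case $\ell=0$ being trivial. After splitting according to the values of the $R_\ell$-atoms inside $\bar a$, we may assume that $\varphi$ does not depend on them.

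The terms $\varphi(\bar a,y)$ are then independent given $\mathcal F_{\ell-1}$. By Hoeffding's inequality, their average is within $O_*(n^{-1/2})$ of the average of their conditional means. Each conditional mean is within $O_*(n^{-1/2})$ of the $(\ell-1)$-function $\mathbb E_{\mathbb Q}[\varphi\mid\Delta_{\ell-1}(\bar a,y)]$, to which the induction hypothesis applies. ∎

**Corollary 1.** *Every smooth FLBN $\mathfrak G$ follows a table $q$. If its arity is at most $r$, then $D(\mathbb P^m_{\mathfrak G,n}\,\|\,\mathbb Q|_{[m]})=O(m^r/n)$.*

*Proof.* Define $q_\ell$ inductively by applying the Lipschitz function $f_{R_\ell}$ to the limiting frequencies given by Lemma 1. The tuples omitted by $\mathrm{Av}$ change a frequency by only $O(1/n)$.

In the sample, the probability of $R_\ell(\bar a)$ given the preceding sampled atoms is a conditional expectation of $p_\ell(\bar a)$, and those atoms determine $q_\ell(\bar a)$. Fact 1(a) and Jensen's inequality give the bound. ∎

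For the rest of the proof the arity is at most two. An *$\ell$-kernel* is an $\ell$-function $g(\bar a,y)$ with $\mathbb E_{\mathbb Q}[g\mid\Delta_\ell(\bar a)]=0$. We seek $(j-1)$-kernels $g_j$ such that, for binary $R_j$ and $a\ne b$,
$$p_j(a,b)=q_j(a,b)+\mathrm{Av}_y\,g_j(a,b,y)+O_2(1/n).\tag{1}$$

**Lemma 2.** *Suppose that a layered law follows $q$ up to $\ell$ and satisfies (1) for $j\le\ell$. For every $\ell$-function $\varphi$ there is an $\ell$-kernel $g$, depending only on $\varphi$, $q$ and these $g_j$, such that*
$$\mathrm{Av}_{\bar y}\,\varphi(\bar a,\bar y)=\mathbb E_{\mathbb Q}[\varphi\mid\Delta_\ell(\bar a)]+\mathrm{Av}_y\,g(\bar a,y)+O_2(1/n).$$

*Proof.* We use induction on $\ell$ and again assume that $\varphi$ does not depend on the $R_\ell$-atoms inside $\bar a$. Subtract $\mathbb E_{\mathbb Q}[\varphi\mid\Delta_\ell(\bar a)]$, and then subtract the kernels $\mathbb E_{\mathbb Q}[\varphi\mid\Delta_\ell(\bar a,y_j)]$. The subtracted terms already have the required form, so we may assume that
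$$\mathbb E_{\mathbb Q}[\varphi\mid\Delta_\ell(\bar a,y_j)]=0\quad\text{for every }j.\tag{2}$$

Let $X_i$ range over the $R_\ell$-atoms on $(\bar a,\bar y)$ that are not inside $\bar a$, with probabilities $p_i$ and table values $q_i$. Expand
$$\varphi=\sum_S\varphi_S\prod_{i\in S}(X_i-q_i),$$
where the $\varphi_S$ are $(\ell-1)$-functions.

Suppose first that $S$ mentions exactly one entry $y_j$ of $\bar y$. Comparing coefficients in (2) gives $\mathbb E_{\mathbb Q}[\varphi_S\mid\Delta_{\ell-1}(\bar a,y_j)]=0$. By Lemma 1, the average of $\varphi_S$ over the other entries is $O_*(n^{-1/2})$. Given $\mathcal F_{\ell-1}$, the products $\prod_{i\in S}(X_i-q_i)$ for different values of $y_j$ are independent, with means $O_*(n^{-1/2})$. So $S$ contributes $O_2(1/n)$ to the average.

Suppose next that $S$ mentions at least two entries of $\bar y$. Write $X_i-q_i=\xi_i+\delta_i$, where $\xi_i=X_i-p_i$ and $\delta_i=p_i-q_i$, and multiply out. Consider a term with $u$ factors $\delta_i$ whose $\xi$-factors mention $v$ entries of $\bar y$. Two instances of it are orthogonal unless their $\xi$-factors involve the same ground atoms, which happens for a fraction $O(n^{-v})$ of pairs of instances. Its average is therefore $O_2(n^{-(u+v)/2})$. We have $u+v\ge2$ except for the terms $\varphi_{\{i\}}\delta_i$ with $X_i=R_\ell(y_j,y_k)$ and $j\neq k$.

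Substituting (1) into these terms gives $\mathrm{Av}_{\bar y}\varphi=\mathrm{Av}_{\bar y,y_0}\psi+O_2(1/n)$, where
$$\psi=\varphi_\emptyset+\sum_{j\ne k}\varphi_{\{R_\ell(y_j,y_k)\}}\,g_\ell(y_j,y_k,y_0).$$
The sum is empty if $R_\ell$ is unary. This is an $(\ell-1)$-function with $\mathbb E_{\mathbb Q}[\psi\mid\Delta_{\ell-1}(\bar a)]=0$, and the induction hypothesis completes the proof. ∎

Every smooth FLBN now satisfies (1), by induction on $j$. Indeed, expand the arguments of $f_{R_j}$ by Lemma 2 and apply Taylor's formula at their limiting values. The quadratic remainder is $O_*(1/n)$ by Lemma 1.

We next split the kernels into two parts. Call $t_a=\Delta_L(a)$ the *colour* of $a$, and call $R_\ell(a,b)$ an *edge atom* if $a\ne b$. Under $\mathbb Q$ the colours are independent, with a common law $\pi$ of full support on a finite set $T$. For a colouring $t$ of $[n]$, let $z=z(t)$ be its vector of colour frequencies minus $\pi$. It lies in $H=\{z\in\mathbb R^T:\sum_sz_s=0\}$.

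Fix $\varepsilon>0$ such that all entries of $q$ lie in $[3\varepsilon,1-3\varepsilon]$. Let $\Theta$ be the vector space of perturbations $\theta=(\theta_\ell(d))$ of the table entries for edge atoms, where $d$ ranges over the values of $\Delta_{\ell-1}(a,b)$. We use the maximum norm on $H$ and $\Theta$. For $|\theta|\le\varepsilon$, let $\mathbb Q^\theta$ be the law with table $q+\theta$, and let $\mathbb Q^\theta_t$ be its conditional law given the colouring $t$. For a function $g(a,b,y)$ of the diagram of three distinct elements, put
$$g^\theta=g-\mathbb E_{\mathbb Q^\theta}[g\mid\Delta_L(a,b),t_y].$$
This is a polynomial in $\theta$, and so makes sense for all $\theta\in\Theta$.

A *local family* $h$ consists of an $(\ell-1)$-function $h_\ell(a,b,y)$ with $h_\ell^0=h_\ell$ for each binary $R_\ell$. Given $t$, $\theta$ and $h$, let $\mathbb M_{t,\theta,h}$ be the layered law of the edge atoms with probabilities
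$$q_\ell(a,b)+\theta_\ell(a,b)+\delta_\ell(a,b),\qquad\delta_\ell(a,b)=\frac1n\sum_{y\ne a,b}h_\ell^\theta(a,b,y),\tag{3}$$
truncated to $[\varepsilon,1-\varepsilon]$.

For a linear map $A:H\to\Theta$, the *normal form* $(q,A,h)$ is the following law. Draw the colours independently from $\pi$. Let $\theta$ be $Az$, with each coordinate truncated to $[-\varepsilon,\varepsilon]$. Then draw the edge atoms from $\mathbb M_{t,\theta,h}$.

**Lemma 3.** *Every smooth FLBN $\mathfrak G$ of arity at most two has a normal form $\widetilde{\mathbb P}_n$ such that $D(\mathbb P_{\mathfrak G,n}\|\widetilde{\mathbb P}_n)$ and $D(\widetilde{\mathbb P}_n\|\mathbb P_{\mathfrak G,n})$ are both $O(1)$.*

*Proof.* Take the table and kernels of (1), and put $h_\ell=g_\ell^0$. Then $g_\ell=h_\ell^\theta+\beta_\ell+\gamma_\ell^\theta$, where $\beta_\ell=g_\ell-h_\ell$ and $\gamma_\ell^\theta=h_\ell-h_\ell^\theta$. These two functions depend only on $d=\Delta_{\ell-1}(a,b)$ and on the colour $s$ of $y$, and only on the part of $s$ that concerns $R_1,\dots,R_{\ell-1}$.

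We have $\sum_s\pi_s\beta_\ell(d,s)=0$. Also, $\gamma_\ell^\theta$ is a polynomial in $\theta_1,\dots,\theta_{\ell-1}$ without constant term. Let $\dot\gamma_\ell^\theta$ be its linear part, and define recursively
$$(Az)_\ell(d)=\sum_sz_s\,\beta_\ell(d,s)+\sum_s\pi_s\,\dot\gamma_\ell^{Az}(d,s).$$
Since $(Az)_\ell$ is determined by $\mathcal F_{\ell-1}$, the normal form is layered. In every structure,
$$\mathrm{Av}_y\,g_\ell=\theta_\ell+\delta_\ell+O(|z|^2+1/n).$$
The truncation in (3) changes a probability by $O(\delta_\ell^2)$. Hence the normal form gives edge atoms the probability
$$q_\ell+\mathrm{Av}_y\,g_\ell+O\big(|z|^2+(\mathrm{Av}_y\,g_\ell)^2+1/n\big),$$
and it gives all other atoms exactly the probability $q_\ell$.

Under both laws $z=O_*(n^{-1/2})$, by independence in one case and by Lemma 1 in the other. Induction with Lemma 1 shows that the normal form follows $q$ and satisfies (1) with the same kernels as $\mathfrak G$. The expansions of Lemmas 1 and 2 are therefore the same under both laws.

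Thus, under either law, the probabilities assigned by $\mathfrak G$ and by the normal form differ by $O_2(1/n)$ on the $O(n^2)$ edge atoms, and by $O_2(n^{-1/2})$ on the $O(n)$ other atoms. Fact 1(a) concludes the proof. ∎

### 3.2 The Influence of Unobserved Individuals

In Lemmas 4–6 the colouring is fixed, $\mathbb M=\mathbb M_{t,\theta,h}$, and $\ell$-functions may also depend on the colours of their arguments. Expectations refer to $\mathbb M$ unless indicated otherwise. All constants are uniform in $t$ and in $|\theta|\le\varepsilon$.

**Lemma 4.** *If changing the edge atom $i$ changes $F$ by at most $c_i$, then $\log\mathbb Ee^{F-\mathbb EF}\le C\sum_ic_i^2$.*

*Proof.* Let $\Gamma_{ij}$ be the largest change in the probability of atom $j$ caused by changing atom $i$. It is $O(1)$ if the atoms lie on the same pair, $O(1/n)$ if their pairs share one element, and 0 otherwise. So $\Gamma$ has bounded row and column sums, and hence bounded operator norm.

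Let $c^{(\ell)}$ be the vector of largest one-atom changes of $F_\ell=\mathbb E[F\mid\mathcal F_\ell]$. Since $F_{\ell-1}$ is the integral of $F_\ell$ against a product measure, $c^{(\ell-1)}\le c^{(\ell)}+\Gamma c^{(\ell)}$ coordinatewise. Hence $\sum_i(c_i^{(\ell)})^2\le C\sum_ic_i^2$ for every $\ell$. The bounded differences inequality gives
$$\mathbb E[e^{F_\ell-F_{\ell-1}}\mid\mathcal F_{\ell-1}]\le\exp\Big(\tfrac18\sum_i(c^{(\ell)}_i)^2\Big).$$
Apply this to each of the $L$ layers. ∎

**Lemma 5.** (a) *For an $\ell$-function $\varphi$ of distinct elements $\bar a$,*
$$\mathbb E\varphi=\mathbb E_{\mathbb Q_t^\theta}\varphi+\tfrac1n\Lambda_\varphi(t_{\bar a},\theta,z)+O(n^{-3/2}).$$
*Here $\Lambda$ is linear in $\varphi$, polynomial in $(\theta,z)$, and determined by $q$ and $h_1,\dots,h_\ell$.*

(b) *For an $\ell$-function $g$, a set $K\subseteq[n]\setminus\{a,b\}$ and $s\ge0$,*
$$\mathbb M\Big(\Big|\sum_{y\in K}g^\theta(a,b,y)\Big|>s\sqrt{|K|}\Big)\le Ce^{-cs^2}.$$

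*Proof.* We first derive (b) from (a) for the same $\ell$. For an assignment $e$ to the edge atoms on $\{a,b\}$, let $g_e^\theta$ be $g^\theta$ with those atoms frozen to $e$. It has mean 0 under $\mathbb Q_t^\theta$, and so has mean $O(1/n)$ under $\mathbb M$. Its sum over $K$ depends on $O(|K|)$ atoms, each with bounded influence. Lemma 4 gives the tail bound for each of the finitely many frozen sums, and the actual sum is always one of them.

Part (a) is trivial for $\ell=0$. Assume both parts for $\ell-1$. By (b), each $\delta_\ell(a,b)$ is $O_*(n^{-1/2})$, and the truncation in (3) is active with probability $O(e^{-cn})$. The function $\mathbb E[\varphi\mid\mathcal F_{\ell-1}]$ is multilinear in the probabilities of the edge atoms $i$ of $R_\ell$ on $\bar a$. Therefore
$$\mathbb E\varphi=\mathbb E\varphi_0+\sum_i\mathbb E[\varphi_i\delta_i]+\sum_{i<j}\mathbb E[\varphi_{ij}\delta_i\delta_j]+O(n^{-3/2}).$$
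The coefficients are $(\ell-1)$-functions that are polynomial in $\theta$, and $\varphi_0$ has the same $\mathbb Q_t^\theta$-mean as $\varphi$.

Write $\delta_i$ and $\delta_j$ as sums over $y$ and $y'$, and apply the induction hypothesis to each term. If a summation element lies outside $\bar a$ and occurs only once, the term has $\mathbb Q_t^\theta$-mean zero, so its expectation is $\Lambda/n+O(n^{-3/2})$. The remaining terms have total weight $O(1/n)$ and may be replaced by their $\mathbb Q_t^\theta$-means. Finally, averaging over a summation element weights its colours by $\pi+z+O(1/n)$. This gives the stated form. ∎

The next lemma drives the lower bounds. For $V\subseteq[n]$, let $\mathbb M|_V$ be the marginal on the edge atoms inside $V$. Let $\mathbb M[V]$ be the law on the same atoms obtained by restricting the sum in (3) to $y\in V$, keeping the factor $1/n$.

**Lemma 6.** *Let $v=|V|$ and $k=n-v$. Then*

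(a) $D(\mathbb M|_V\,\|\,\mathbb M[V])\le Cv^3k^2/n^4+O(e^{-cn})$;

(b) $D(\mathbb M|_V\,\|\,\mathbb Q_t^\theta|_V)\le Cv^3/n^2+O(e^{-cn})$.

*Proof.* Let $X$ be the edge atoms inside $V$, and let $Y$ be the other edge atoms. Obtain $\mathbb M^\circ$ by deleting from (3) every term for which exactly two of $a,b,y$ lie in $V$. Then $X$ and $Y$ are independent under $\mathbb M^\circ$. We have deleted $k$ terms for each of $O(v^2)$ atoms, and fewer than $v$ terms for each of $O(vk)$ atoms. By Fact 1(a) and Lemma 5(b), the mutual information under $\mathbb M$ satisfies
$$I(X;Y)\le D(\mathbb M\|\mathbb M^\circ)\le Cv^2k/n^2.\tag{4}$$

Fix $\ell$ and a frozen assignment $e$. For distinct $a,b\in V$ put
$$W_{ab}=\sum_{y\notin V}h^\theta_{\ell,e}(a,b,y).$$
This is a function of $Y$, with mean $O(k/n)$ by Lemma 5(a). Let $\mathcal S$ be a set of pairwise disjoint ordered pairs from $V$. The corresponding $W_{ab}$ depend on disjoint sets of $O(k)$ atoms, so Lemma 4 gives
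$$\log\mathbb E\exp\sum_{\mathcal S}\lambda_{ab}(W_{ab}-\mathbb EW_{ab})\le Ck\sum_{\mathcal S}\lambda_{ab}^2 .$$

Put $u_{ab}(x)=\mathbb E[W_{ab}\mid X=x]-\mathbb EW_{ab}$. If $k>0$, apply Fact 1(c) to the conditional and unconditional laws of $Y$, with $\lambda_{ab}=u_{ab}(x)/(2Ck)$. Averaging over $x$ yields
$$\sum_{\mathcal S}\mathbb Eu_{ab}(X)^2\le4Ck\,I(X;Y),$$
which is trivial for $k=0$. The ordered pairs of $V$ can be partitioned into at most $2v$ such sets $\mathcal S$. With (4), we obtain
$$\sum_{a\ne b\in V}\mathbb E\big(\mathbb E[W_{ab}\mid X]\big)^2\le Cv^3k^2/n^2.\tag{5}$$
As $X$ determines the actual assignment on each pair, (5) also holds for the unfrozen sums.

Except with probability $O(e^{-cn})$, the probabilities of $R_\ell(a,b)$ under $\mathbb M$ and $\mathbb M[V]$ differ by exactly $1/n$ times the unfrozen sum. Under $\mathbb M|_V$, the probability of this atom is the conditional expectation of the former given the preceding atoms of $X$. Those atoms determine the latter. Part (a) follows from Fact 1(a), Jensen's inequality and (5).

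For (b), the terms of (3) with $y\in V$ must be included as well. By Lemma 5(b), they add $O(v/n^2)$ for each of $O(v^2)$ atoms. ∎

Finally, a difference between two response maps can be concealed by recolouring a few unobserved individuals.

**Lemma 7.** *Let $A,A':H\to\Theta$ have the same image, let $\eta,\zeta\in(0,1]$, and let $m\le(1-\zeta)n$. For large $n$, two colourings $t,t'$, each with law $\pi^{\otimes n}$, can be coupled so that the following hold with probability at least $c(\eta,\zeta)>0$:*

* *$t$ and $t'$ agree on $[m]$ and differ at no more than $C\eta\sqrt n$ elements;*
* *$|z|,|z'|\le Cn^{-1/2}$ and $|Az-A'z'|\le C/n$.*

*The constant $C$ does not depend on $\eta$.*

*Proof.* Since the images agree, there is an invertible linear map $J$ on $H$ with $A'J=A$. Let $\nu=\dim H$. The possible values of $z$ near 0 are the points of a translate of the lattice $\frac1n(\mathbb Z^T\cap H)$. Let $\psi(z)$ be such a point nearest to $Jz$. The fibres of $\psi$ have bounded size. Hence $\psi$ is injective on a set $\mathcal Z$ of at least $c(\eta)n^{\nu/2}$ points of norm at most $\eta n^{-1/2}$.

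Use the same colours on $[m]$ in both colourings. With probability at least $3/4$, their counts are within $2\sqrt n$ of $m\pi$. In that event, apply Stirling's formula to the multinomial counts of the remaining $n-m\ge\zeta n$ elements. It shows that every point of $\mathcal Z\cup\psi(\mathcal Z)$ has conditional probability at least $c(\zeta)n^{-\nu/2}$. We can therefore give this mass to each pair $(z,z')=(z,\psi(z))$ with $z\in\mathcal Z$.

For such a pair, choose colourings of $[n]\setminus[m]$ with the required counts that differ at $O(n|z-z'|)=O(\eta\sqrt n)$ elements. Apply the same uniformly random permutation to both. Couple the remaining mass arbitrarily. ∎

### 3.3 Proof of Theorem 1

By Lemma 3 and Fact 1(c), a sample size separates the two networks exactly when it separates their normal forms $(q,A,h)$ and $(q',A',h')$. We show that the case is given by the first applicable row of this table.

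| Case | Condition | Sample size |
|---|---|---|
| 1 | $q\ne q'$ | $m\to\infty$ |
| 2 | $A$ and $A'$ have different images | threshold $n^{1/2}$ |
| 3 | $h\ne h'$ | threshold $n^{2/3}$ |
| 4 | $A\ne A'$ | $m/n\to1$ |
| 5 | the normal forms coincide | none |

The five behaviours exclude each other, and Case 5 is immediate. Example 1 below realises all five.

**Case 1.** A table can be read off from the law it gives to two elements. So some diagram of a pair has different probabilities under $\mathbb Q$ and $\mathbb Q'$. Consider its indicators on the pairs $(1,2),(3,4),\dots$ of the sample. By Corollary 1, applied to four elements, their means converge to the respective probabilities and their covariances tend to 0. Their average separates the networks if $m\to\infty$.

If $m$ is bounded along a subsequence, every possible sample has probability bounded below under both networks along it, so they are not separated.

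**Estimating $\theta$.** From now on $q=q'$. Given the colouring, Lemmas 4 and 5(a) imply the following.

(∗) The average of an $L$-function over tuples of distinct elements of $[m]$ is within $O_P(1/m)$ of its expectation under $\mathbb Q_t^\theta$.

Indeed, each of $O(m^2)$ atoms has influence $O(m^{-2})$, and the bias is $O(1/n)$.

Let $\hat\theta_\ell(d)$ be the frequency of $R_\ell(a,b)$ among sampled pairs with $\Delta_{\ell-1}(a,b)=d$, minus $q_\ell(d)$. If $m\to\infty$, the proportion of such pairs converges in probability to a positive constant. Thus (∗) gives $\hat\theta=\theta+O_P(1/m)$. Moreover, $\theta=Az$ with probability tending to 1, and $\sqrt n\,z$ converges in distribution to a nondegenerate centred Gaussian vector $Z$ on $H$.

**Case 2.** If $m/\sqrt n\to\infty$, then $\sqrt n\,\hat\theta$ converges in distribution to $AZ$ under one law and to $A'Z$ under the other. These Gaussian laws have different supports, so they are mutually singular, and Fact 1(d) applies. If $m/\sqrt n\to0$, both samples are within $o(1)$ of $\mathbb Q|_{[m]}$ in total variation, by Corollary 1.

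**Case 3, lower bound.** Let $m/n^{2/3}\to0$, and use Lemma 7 with $\eta=1$ and $\zeta=1/2$. Condition on a pair of colourings with the listed properties. By Lemma 6(b), the two samples are within $o(1)$ in total variation of $\mathbb Q^\theta_t|_{[m]}$ and $\mathbb Q^{\theta'}_{t'}|_{[m]}$. These laws have the same colours, and their relative entropy is $O(m^2/n^2)=o(1)$. Since such colourings occur with probability at least $c$, the unconditional distance is at most $1-c+o(1)$.

**Case 3, upper bound.** Let $m/n^{2/3}\to\infty$. Choose the least $\ell$ with $h_\ell\ne h_\ell'$, and put $g=h_\ell-h_\ell'$. For $\vartheta\in\Theta$ define
$$S(\vartheta)=\mathrm{Av}_{a,b,y\in[m]}\big(R_\ell(a,b)-q_\ell(a,b)-\vartheta_\ell(a,b)\big)\,g^\vartheta(a,b,y).$$
Our test statistic is $nS(\hat\theta)$. We analyse it under the first normal form.

The function $S$ is a polynomial of bounded degree with bounded coefficients. Its partial derivatives at $\theta$ are averages of terms with $\mathbb Q_t^\theta$-mean zero, so they are $O_P(1/m)$ by (∗). Hence
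$$S(\hat\theta)=S(\theta)+O_P(m^{-2})=S(\theta)+o_P(1/n).$$

Put $G_{ab}=\mathrm{Av}_{y\in[m]}\,g^\theta(a,b,y)$. With probability tending to 1,
$$S(\theta)=\mathrm{Av}_{a,b\in[m]}\big(R_\ell(a,b)-p_\ell(a,b)\big)G_{ab}+F,\qquad F=\mathrm{Av}_{a,b\in[m]}\,\delta_\ell(a,b)G_{ab}.$$
The terms of the first average are orthogonal, with second moments $O(1/m)$ by Lemma 5(b). That average is thus $O_P(m^{-3/2})=o_P(1/n)$.

In $F$, truncate $\delta_\ell(a,b)$ at $\pm n^{-1/2}\log n$ and $G_{ab}$ at $\pm m^{-1/2}\log n$. By Lemma 5(b), the probability that this changes $F$ is smaller than every power of $1/n$. After truncation, the influences of the edge atoms are as follows:

* $O(m^{-2}n^{-1/2}\log^2n)$ for each of the $O(m^2)$ atoms inside $[m]$;
* $O(m^{-3/2}n^{-1}\log n)$ for each of the $O(mn)$ atoms with one element in $[m]$;
* zero for all others.

Their squares sum to $O(m^{-2}n^{-1}\log^4n)=o(n^{-2})$. By Lemma 4, $nS(\hat\theta)=n\mathbb E_{\mathbb M}F+o_P(1)$, where
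$$n\mathbb E_{\mathbb M}F=\mathrm{Av}_{a,b,y\in[m]}\sum_{y'\ne a,b}\mathbb E_{\mathbb M}\big[h_\ell^\theta(a,b,y')\,g^\theta(a,b,y)\big].$$

Apply Lemma 5(a) to these $(\ell-1)$-functions. The terms with $y'\ne y$ have $\mathbb Q_t^\theta$-mean zero. Also, $\theta$ and $z$ tend to 0 in probability, and the colour frequencies on $[m]$ tend to $\pi$. The expression therefore converges in probability to $B(h_\ell,g)$, for a bilinear form $B$ that depends only on $q$ and $h_1,\dots,h_{\ell-1}$. By the choice of $\ell$, the limit under the second normal form is $B(h'_\ell,g)$, with the same $B$. It remains to show that $B(g,g)>0$.

To evaluate $B$ we may take $m=n$, $\theta=0$ and any colourings with $z\to0$. This gives
$$B(g,g)=\lim_n\ \mathrm{Av}_{a,b}\ \frac1n\,\mathbb E_{\mathbb M}\Big(\sum_yg(a,b,y)\Big)^2.$$
Choose colours for $a,b$ and an assignment $e$ on $\{a,b\}$ such that the frozen function $g_e$ is not identically zero. It has $\mathbb Q$-mean zero for each colour of $y$, so it depends on some edge atom. Let $R_j$ be the last symbol on whose edge atoms it depends. Let $\mathcal E$ be the event that the edge atoms of $R_1,\dots,R_{j-1}$ on $\{a,b\}$ agree with $e$.

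We may draw the $R_j$-atoms on $\{a,b\}$ last within their layer. Since all conditional probabilities lie in $[\varepsilon,1-\varepsilon]$, and the $g_e(a,b,y)$ are independent given $\mathcal F_{j-1}$,
$$\mathbb E\Big(\sum_yg\Big)^2\ge c\,\mathbb E\Big[1_{\mathcal E}\Big(\sum_yg_e\Big)^2\Big]\ge c\sum_y\mathbb E\big[1_{\mathcal E}\operatorname{Var}(g_e(a,b,y)\mid\mathcal F_{j-1})\big].$$
For some colour of $y$ and some values of the earlier edge atoms joining $y$ to $a$ and $b$, the conditional variance is at least a positive constant. These values occur together with $\mathcal E$ with probability at least a fixed power of $\varepsilon$. The right-hand side is therefore at least $cn$. A positive proportion of pairs has the chosen colours, so $B(g,g)>0$.

**Case 4, upper bound.** Let $\hat z$ be the vector of sample colour frequencies minus $\pi$. If $m/n\to1$, then $\hat z-z=o_P(n^{-1/2})$. Hence $\sqrt n(\hat z,\hat\theta)$ converges in distribution to $(Z,AZ)$ or to $(Z,A'Z)$. These laws are mutually singular because $A\ne A'$.

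**Case 4, lower bound.** If $m/n\not\to1$, pass to a subsequence on which $m\le(1-\zeta)n$ for some $\zeta>0$. Use Lemma 7, with $\eta$ to be chosen, and condition on colourings with the listed properties. Let $V\supseteq[m]$ be the set on which they agree, and put $\mathbb M'=\mathbb M_{t',\theta',h}$.

By Lemma 6(a) and Fact 1(b), both $\mathrm{TV}(\mathbb M|_V,\mathbb M[V])$ and $\mathrm{TV}(\mathbb M'|_V,\mathbb M'[V])$ are at most $C\eta+o(1)$. The laws $\mathbb M[V]$ and $\mathbb M'[V]$ use the same colours and the same local family, and $|\theta-\theta'|\le C/n$. Their conditional probabilities thus differ by $O(1/n)$ everywhere. Their relative entropy is bounded by a constant $C_0$ independent of $\eta$. Hence
$$\mathrm{TV}(\mathbb M|_V,\mathbb M'|_V)\le1-\tfrac12e^{-C_0}+2C\eta+o(1).$$
For small $\eta$ this is bounded away from 1. The colourings on which we conditioned have probability at least $c(\eta,\zeta)$, so the unconditional distance between the samples is also bounded away from 1. ∎

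### 3.4 Examples

**Example 1.** Let $U$ be unary and let $E,R$ be binary. The roots $U$ and $E$ have probability $1/2$, and $R(a,b)$ has probability
$$\mathrm{sigmoid}\Big(w_0+w_1\big(\|U(y)\|_y-\tfrac12\big)+w_2\big(\|E(a,y)\|_y-\tfrac12\big)+w_3\big(\|E(y,y')\|_{y,y'}-\tfrac12\big)\Big).$$
Put $s=\mathrm{sigmoid}'(w_0)$. The last frequency is $\frac12+O_2(1/n)$, so the kernel of $R$ is $sw_1(U(y)-\frac12)+sw_2(E(a,y)-\frac12)$. The local family is given by the second summand. The vector $Az$ is zero on the entries for $E$ and equals $sw_1(\|U(y)\|_y-\frac12)$ on all entries for $R$.

Two weight vectors thus fall under the first applicable case of the following:

1. $w_0\ne w_0'$;
2. exactly one of $w_1,w_1'$ is zero;
3. $w_2\ne w_2'$;
4. $w_1\ne w_1'$;
5. they differ at most in $w_3$.

Read $U$ as infection and $R$ as contact, and fix all weights except $w_1$. Whether prevalence affects contact ($w_1=0$ against $w_1=1$) can be decided from any sample much larger than $\sqrt n$. Whether it raises or lowers contact ($w_1=1$ against $w_1=-1$) can be decided from the whole population, but not with vanishing error from 99% of it.

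**Example 2.** The assumptions on smoothness and on arity are both needed. Let $1<\gamma<r$. Let $U$ be a unary root with probability $1/2$, and let an $r$-ary relation $R$ have probability
$$\tfrac12+w\,\big|\,\|U(y)\|_y-\tfrac12\big|^\gamma,\qquad w\in\{0,1\}.$$
By Fact 1(a), the relative entropy between the two samples is $O(m^rn^{-\gamma})$, even if all of $U$ is revealed. If $m^r/n^\gamma\to\infty$, consider the excess over $1/2$ of the sample frequency of $R$. Multiplied by $n^{\gamma/2}$, it converges in distribution to $w|Z/2|^\gamma$ for a standard Gaussian $Z$. So the threshold is $n^{\gamma/r}$.

For $r=2$, this gives every real exponent in $(1/2,1)$ with $C^1$ functions, the smoothness assumed in Weitkämper's uniform convergence theorem. For $r=3$ and $\gamma>2$, it gives every real exponent in $(2/3,1)$ with smooth networks.

## 4. Logistic Models of Higher Arity

In higher arity, unusual aggregation functions are not needed to leave the five regimes. Both constructions in this section are logistic networks with quantifier-free formulas and a single relation that is not a root.

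### 4.1 All Rational Exponents

**Theorem 2.** *For every rational $\alpha\in(0,1)$ there is a family $(\mathfrak G_w)_{w\in\mathbb R}$ of logistic FLBN with these properties.*

(a) *If $m/n^\alpha\to\infty$, then $w$ has a consistent estimator from the sample.*

(b) *If $m/n^\alpha\to0$, then $\mathrm{TV}(\mathbb P^m_{\mathfrak G_w,n},\mathbb P^m_{\mathfrak G_{w'},n})\to0$ for all $w,w'$.*

*Proof.* Write $\alpha=2j/(s+2j)$ with positive integers $j,s$. Take roots $E_1,\dots,E_j$ of arity $s+1$ and probability $1/2$. Let $\chi(\bar x,y_1,\dots,y_j)$ say that an even number of the atoms $E_i(\bar x,y_i)$ are false. Then
$$Y_{\bar a}:=2\|\chi(\bar a,\bar y)\|_{\bar y}-1=\prod_{i=1}^j\frac1n\sum_{y\in[n]}\big(2E_i(\bar a,y)-1\big).$$
Let $R$ have arity $s+j$, and give $R(\bar a,\bar b)$ the probability $\mathrm{sigmoid}(2wY_{\bar a})$. The sign $2R(\bar a,\bar b)-1$ then has conditional mean $\beta=\tanh(wY_{\bar a})$.

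The sample consists of $m^s$ independent, identically distributed blocks, one for each $\bar a\in[m]^s$. A block contains the atoms $E_i(\bar a,y)$ with $y\le m$, and $N=m^j$ atoms of $R$. Fix a block and write $Y=Y_{\bar a}$. Let $\hat Y$ be the same product with the sums restricted to $y\le m$. This is the conditional expectation of $Y$ given the observed root atoms. Put $\kappa^2=\mathbb E\hat Y^2=(m/n^2)^j$. Then
$$Y=O_*(n^{-j/2}),\qquad\hat Y=O_*(\kappa),\qquad\beta=wY+O_*(n^{-3j/2}),\qquad n^{-3j/2}=o(\kappa).$$

(a) The block statistic
$$\frac{\hat Y}{N\kappa^2}\sum_{\bar b\in[m]^j}\big(2R(\bar a,\bar b)-1\big)$$
has mean $\mathbb E[\hat Y\beta]/\kappa^2=w+o(1)$. Since $N\le n^j$, its second moment is at most
$$\frac{\mathbb E[\hat Y^2(N+N^2\beta^2)]}{N^2\kappa^4}=O\Big(\frac1{N\kappa^2}\Big).$$
Its average over all blocks has variance $O(n^{2j}/m^{s+2j})$, which tends to 0.

(b) It suffices to take $w'=0$. Replace $\beta$ by 0 in any block where $|Y|>(n^{-1/2}\log n)^j$, and call the result $\tilde\beta$. By Hoeffding's inequality, the probability that any block is affected is smaller than every power of $1/n$.

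Let $\tilde\beta'$ be a conditionally independent copy of $\tilde\beta$ given the observed root atoms. The chi-squared divergence of one modified block from its law under $w'=0$ is $\mathbb E(1+\tilde\beta\tilde\beta')^N-1$. We have $N|\tilde\beta\tilde\beta'|\le w^2(m/n)^j\log^{2j}n\to0$. So the divergence is at most
$$N\,\mathbb E[\tilde\beta\tilde\beta']+O(N^2\,\mathbb E\beta^4)=O(N\kappa^2+N^2n^{-2j})=O\big((m/n)^{2j}\big).$$
Here we used that $\mathbb E[\tilde\beta\tilde\beta']$ is the second moment of the conditional mean of $\tilde\beta$, which is $w\hat Y+O_2(n^{-3j/2})$.

Relative entropy is bounded by the chi-squared divergence and is additive over blocks. For the whole sample it is $O(m^{s+2j}/n^{2j})$, which tends to 0. ∎

### 4.2 A Single Missing Individual

**Theorem 3.** *There is a family $(\mathfrak G_w)_{w\in\mathbb R}$ of logistic FLBN of arity seven with these properties.*

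(a) *From the complete structure, $w$ can be estimated with error $O_P(n^{-1/2})$.*

(b) *For all fixed $w,w'$, $\ \mathrm{TV}(\mathbb P^{n-1}_{\mathfrak G_w,n},\mathbb P^{n-1}_{\mathfrak G_{w'},n})=O(n^{-1/2})$.*

*Proof.* Take roots $E$ of arity four and $F$ of arity six, both with probability $1/2$. Put $\Phi=\|E(\bar y)\|_{\bar y}-\frac12$ and $\Psi=\|F(\bar y)\|_{\bar y}-\frac12$. Let $R$ have arity seven, and give each of its atoms the probability $\mathrm{sigmoid}(\Phi+w\Psi)$.

(a) The frequency $\rho$ of $R$ is within $O_P(n^{-7/2})$ of this probability, which tends to $1/2$. Also, $n^3\Psi$ has a nondegenerate Gaussian limit. Hence
$$\frac{\mathrm{sigmoid}^{-1}(\rho)-\Phi}{\Psi}=w+O_P(n^{-1/2}).$$

(b) Condition on all of $F$ and on the restriction of $E$ to $[n-1]$. Their law does not depend on $w$. Then $\Phi$ is a known quantity plus $B/n^4$, where $B$ counts the true $E$-atoms that involve the missing individual. Thus $B$ is binomial, with $n^4-(n-1)^4\ge n^3$ trials and success probability $1/2$.

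Let $k$ be an integer nearest to $n^4(w-w')\Psi$. By unimodality, shifting $B$ by one changes its law in total variation by its largest point mass, which is $O(n^{-3/2})$. So the counts $B$ under $w$ and $B'$ under $w'$ can be coupled so that $B'=B+k$, except with probability $O(|k|n^{-3/2})$.

When $B'=B+k$, the arguments of the sigmoid differ by at most $n^{-4}$. The two laws of the sampled $R$-atoms then have relative entropy $O(n^7n^{-8})$, and hence total variation distance $O(n^{-1/2})$. Finally, $\mathbb E|\Psi|=O(n^{-3})$ gives $\mathbb E|k|=O(n)$. Removing the conditioning proves the claim. ∎

## 5. Further Work

Theorem 1 assumes a common DAG, as is natural for parameter learning. Structure learning would call for a comparison of networks with incompatible topological orders, where different local families may describe the same correlations. We have also not treated latent relations, deterministic nodes or several sorts.

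Our thresholds say nothing about samples whose size is a constant multiple of $n^{1/2}$ or $n^{2/3}$. It would be interesting to find the limiting error probabilities there. We do not know the least arity in which one missing individual can hide the weight of a logistic model.

## 6. Conclusion

The limit of a smooth FLBN accounts for everything that can be learned from samples of fixed size, and in arity $r$ from samples of size $o(n^{1/r})$. Larger samples can reveal more. For smooth single-sorted networks of arity at most two on a common DAG, further pairs of networks become distinguishable at exactly three scales: $n^{1/2}$, $n^{2/3}$ and almost the whole population. In higher arity, logistic models realise every rational exponent in $(0,1)$. No sample size below $n$ can be guaranteed to recover all the parameters that the complete structure determines.
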